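# The Noise Floor of Derivative-Free Optimization in an Unknown Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies adapt a matrix because the metric in which the objective is smooth is not known in advance. We determine how much accuracy this lack of knowledge costs under noise. Let $f:\mathbb R^n\to\mathbb R$ be smooth relative to an unknown matrix $H$ whose spectrum lies in a known interval with endpoint ratio $\kappa$. Its values are corrupted by a fixed function bounded by $\omega$, and gradients are measured in the norm induced by $H^{-1}$.

For randomized algorithms with sufficiently large polynomial budgets, in high dimension and with an initial gap bound of at least $2n\omega$, the smallest attainable gradient norm is, up to logarithmic factors,

$$(n\min\{\kappa,n\})^{1/4}\sqrt\omega\quad\text{(nonconvex)},\qquad (n\min\{\kappa,n^{1/3}\})^{1/4}\sqrt\omega\quad\text{(convex)}.$$

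The exponent of the dimension is therefore $1/4$ when the metric is known, and it rises to $1/3$ for convex and $1/2$ for nonconvex objectives when it is not. For nonconvex problems with $\kappa\le n$, sampling with the identity matrix is optimal up to logarithms. For every $\kappa$, a new matrix adaptation rule reaches $\mathcal O(\sqrt{n\omega})$ with a budget that is only polylogarithmic in $\kappa$. No method restricted to the initial level set has such a guarantee. The algorithms use function values rather than ranks, and their polynomial budgets have large degree.

**Keywords:** Noisy Derivative-Free Optimization, Evolution Strategy, Matrix Adaptation, Noise Floor, Lower Bounds

## 1 Introduction

We study the derivative-free optimization (DFO) problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

given a starting point $x^0$ with $f(x^0)-\inf f\le\Delta$ and an oracle for a function $\tilde f$ with $|\tilde f-f|\le\omega$. The gradient $g:=\nabla f$ is unavailable. Writing $\|x\|_A:=\sqrt{x^TAx}$, we call $f$ *$H$-smooth* if

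$$\|g(x)-g(y)\|_{H^{-1}}\le\|x-y\|_H\qquad\text{for all }x,y.\tag{2}$$

The matrix $H$ describes the scaling of the problem. The algorithm knows only that $(L/\kappa)I\preceq H\preceq LI$.

The matching measure of stationarity is $\|g(x)\|_{H^{-1}}$. It is invariant under linear changes of variables, and half its square is the decrease guaranteed by one correctly preconditioned gradient step. We ask how small it can be made with polynomially many noisy evaluations, and call the answer the *noise floor*.

### 1.1 Related work

Matrix adaptation evolution strategies [2, 3] try to learn the scaling from their samples. In their method `DAES`, Kimiaei and Yousefi [1] instead fix the matrix to the identity. They observe that noise can make an adapted matrix ill-conditioned, and that an analysis would need assumptions on its spectrum. They reach the Euclidean accuracy $\mathcal O(\sqrt{nL\omega})$, which is also the level of finite differences [4]. In the norm above this is $\mathcal O(\sqrt{n\kappa\omega})$. Their choice raises the question of how much accuracy any matrix adaptation could recover.

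The limits imposed by bounded noise have been studied in known geometries. For convex objectives, see Singer and Vondrák [5], Risteski and Li [6], and Belloni et al. [7]; the last paper reaches an objective gap of order $n\omega$ by sampling at the temperature of the noise. Jin et al. [8] treat second-order stationary points. Pasechnyuk-Vilensky et al. [9] and Loginov et al. [10] obtain admissible noise levels for smooth convex classes. The smoothing and hidden-direction arguments of [6, 9] are the closest to ours. They lead to the exponent $1/4$ at $\kappa=1$, which we do not claim as a contribution.

Guarantees for learning a metric on convex problems appear in [11–14]. To our knowledge, the noise floor in an unknown metric has not been determined before.

### 1.2 Our contribution

Table 1 summarizes the results. For a budget of $N$ evaluations, put

$$\bar n:=n/\log(8n(N+1)).$$

**Table 1** Bounds on $\|g\|_{H^{-1}}/\sqrt\omega$ under fixed bounded noise, up to absolute constants. The lower bounds require $\bar n$ to exceed an absolute constant and $\Delta\ge2n\omega$. The nonconvex lower bound omits a factor $(\log n)^{-5/2}$.

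| Class | Upper bound | Budget polynomial in | Lower bound |
|---|---|---|---|
| nonconvex | $(n\min\{\kappa,n\})^{1/4}$ (Theorems 1, 3) | $n,\ \Delta/\omega,\ \log\kappa$ | $(\bar n\min\{\kappa,\bar n\})^{1/4}$ (Theorem 4) |
| convex | $(n\min\{\kappa,n^{1/3}\})^{1/4}$ (Theorems 1, 2) | $n,\ \Delta/\omega,\ \kappa$ | $(\bar n\min\{\kappa,\bar n^{1/3}\})^{1/4}$ (Theorem 5) |

Theorems 3 and 4 are the main results. Theorem 3 shows that the level $\sqrt{n\omega}$, which [1] reaches when $H=LI$, can be reached for every admissible $H$ without knowing it. The matrix is adapted using correlations between pairs of offspring. The noise contributes only a constant to the trace of this statistic, however many scales are sampled.

Theorem 4 shows that this level is optimal up to logarithms once $\kappa\ge n$. Its hard function uses a chain of phase-doubling terms to hide a slope at every nearly stationary point an algorithm can find.

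Theorem 6 adds that, for large initial gaps, the floor keeps growing like $(\bar n\kappa)^{1/4}$ unless the algorithm accepts points about $\bar n\omega$ above $f(x^0)$. Adding matrix adaptation to a descent method such as `DAES` therefore cannot remove the dependence on $\kappa$.

Several tools are borrowed:

- Lemma 1 is the usual analysis of Gaussian smoothing [15, 16].
- The determinant argument comes from ellipsoidal rounding [17], and gradient covariances are used as preconditioners in [18].
- The Langevin estimates follow [19, 20]. The variance, bounded-perturbation and Bochner arguments are classical [21].
- The gates in Theorem 4 follow Carmon et al. [22], and doubling phases to gain precision is familiar from phase estimation [23].

### 1.3 Notation and Organization

The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The vectors $\xi,\xi_1,\xi_2$ are independent samples from $\mathcal N(0,I)$, drawn afresh at each use. We write $\phi_\Sigma(x):=\mathbb E\phi(x+\Sigma^{1/2}\xi)$ and $\phi_s:=\phi_{sI}$.

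Since $\nabla\phi_1(x)=\mathbb E[\phi(x+\xi)\xi]$ and $\nabla^2\phi_1(x)=\mathbb E[\phi(x+\xi)(\xi\xi^T-I)]$, the Cauchy–Schwarz inequality gives

$$\|\nabla\phi_1\|\le\sup|\phi|,\qquad\|\nabla^2\phi_1\|_F\le\sqrt2\,\sup|\phi|.\tag{3}$$

Section 2 describes the algorithms, and Section 3 analyzes them. Section 4 proves the lower bounds. Section 5 concludes.

## 2 Three Evolution Strategies

After translating and dilating $x$, and shifting and scaling the values, we assume in Section 2 and in the proofs of Section 3 that

$$x^0=0,\qquad\tilde f(0)=0,\qquad\omega=1,\qquad I\preceq H\preceq\kappa I.\tag{4}$$

This divides $\Delta$ by $\omega$ and $\|g\|_{H^{-1}}$ by $\sqrt\omega$. The adaptive methods keep a matrix $P\succeq I$ and mutate with $M:=P^{-1/2}$.

### 2.1 Mutation and Recombination Phases

A symmetric pair of mutation points gives the direction

$$\hat g_\Sigma(\phi,x):=\tfrac12\big(\phi(x+\Sigma^{1/2}\xi)-\phi(x-\Sigma^{1/2}\xi)\big)\Sigma^{-1/2}\xi,$$

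whose mean is $\nabla\phi_\Sigma(x)$. We use it in two procedures.

**`Descend`$(\Sigma,\delta)$.** Put $Q:=3n\kappa$, $\alpha:=c\delta Q^{-5}$ with $c$ small, and $K:=\lceil4(\Delta+Q)/(\alpha\delta)\rceil$. Starting from $0$, iterate $x\leftarrow x-\alpha\hat g_\Sigma(\tilde f,x)$. Return one of the first $K$ iterates, chosen uniformly.

The second procedure uses capped values. For a large absolute constant $C_0$, put

$$B:=\lceil C_0(\Delta+n\log(2n\kappa))\rceil,\qquad s_0:=\frac1{B\kappa},\qquad\Lambda:=\log(B\kappa).$$

Since $n\Lambda=n\log(n\kappa)+n\log(B/n)$, the ratio

$$(\Delta+n\Lambda)/B\quad\text{is as small as we wish when }C_0\text{ is large}.\tag{5}$$

Define the cap

$$\psi(t):=\begin{cases}t,&t\le B/2,\\ t-(t-B/2)^2/B,&B/2\le t\le B,\\ 3B/4,&t\ge B,\end{cases}$$

and set $F:=\psi\circ f$ and $\tilde F:=\psi\circ\tilde f$.

**`Explore`$(P)$.** Put $T:=B^5$ and $\lambda:=B^{12}$. Draw $t$ uniformly from $[0,T]$ and $z\sim\mathcal N(0,I)$. Repeat

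$$z\leftarrow z-h\bar g+\sqrt{2h}\,\xi,\tag{6}$$

where $\bar g$ averages $\lambda$ independent copies of $\hat g_I(\tilde F(M\,\cdot),z)$. The steps have length $h=1/\lambda$, and the last one is shortened so that their total length is $t$. Return $Mz$.

### 2.2 Matrix Adaptation Phase

For convex objectives we use the *curvature sample* at $x$,

$$Y:=\tfrac12\big(\tilde f(x+M\xi)+\tilde f(x-M\xi)-2\tilde f(x)\big)(\xi\xi^T-I).\tag{7}$$

For nonconvex objectives we use the *sibling sample*. Draw $s,s'$ independently with density $1/(\Lambda s)$ on $[s_0,1]$. With probability $1/2$ let $(x,a):=(\texttt{Explore}(P),1)$, and otherwise let $(x,a):=(0,2s')$. Generate two offspring that share the vector $\xi$, and set

$$y_k:=x+\sqrt a\,M\big(\sqrt{1-s}\,\xi+\sqrt s\,\xi_k\big)\quad(k=1,2),\qquad Y:=\Lambda\,\tilde F(y_1)\tilde F(y_2)\,\xi_1\xi_2^T.\tag{8}$$

In both cases, $\hat G$ is the positive semidefinite matrix nearest in Frobenius norm to the average of $S$ independent samples. The update is

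$$P^+:=\Big(1-\frac1{8n}\Big)P+\frac1{8n}I+\frac{P^{1/2}\hat GP^{1/2}}{\operatorname{tr}\hat G}.\tag{9}$$

### 2.3 The Algorithms

The isotropic method `IsoES` returns `Descend`$((n\kappa)^{-1/2}I,1/4)$. The two adaptive methods share one loop.

**Algorithm 1** `CurvES` (convex) and `SibES` (nonconvex)

*Parameters of* `CurvES`: $\ell_{\max}:=\lceil2n\log(3\kappa)\rceil+1$, $\delta:=1/(8\ell_{\max})$, $S:=\lceil Cn^4\kappa^2/\delta\rceil$.

*Parameters of* `SibES`: $\ell_{\max}:=B$, $S:=B^8$.

1. Set $P:=I$.
2. For $\ell=1,\dots,\ell_{\max}$:
   - In `CurvES`, set $x:=$ `Descend`$(n^{-2/3}P^{-1},\delta)$ and form $\hat G$ from (7). In `SibES`, form $\hat G$ from (8).
   - If $\operatorname{tr}\hat G>48n$, update $P$ by (9).
   - Otherwise stop. `CurvES` returns $x$, and `SibES` returns a fresh sample of `Explore`$(P)+M\xi$.
3. If the loop ends without stopping, return $0$.

## 3 Analytical Study

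We make assumptions on the metric $(\mathbf A_H)$, the initial gap $(\mathbf A_\Delta)$ and the noise $(\mathbf A_N)$. Algorithms know $n,x^0,L,\kappa,\Delta,\omega$, but not $H$.

**Assumption 1** $(\mathbf A_H)$. *The function $f$ satisfies (2) for a symmetric matrix $H$ with $(L/\kappa)I\preceq H\preceq LI$.*

**Assumption 2** $(\mathbf A_\Delta)$. *We have $f(x^0)-\inf f\le\Delta$.*

**Assumption 3** $(\mathbf A_N)$. *The oracle evaluates a Borel function $\tilde f$, fixed before the run, with $|\tilde f-f|\le\omega$.*

A triple $(f,H,\tilde f)$ satisfying these assumptions is an *instance*. We use two standard consequences of (2):

$$|f(y)-f(x)-g(x)^T(y-x)|\le\tfrac12\|y-x\|_H^2,\qquad\|g(x)\|_{H^{-1}}^2\le2(f(x)-\inf f).\tag{10}$$

The theorems are stated in the original units. The lemmas and the proposition of this section use the normalization (4).

### 3.1 Accuracy with the Identity Matrix

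**Lemma 1.** *Let $Q^{-1}I\preceq\Sigma\preceq I$, let $\Sigma\succeq\tau H^{-1}$ with $\tau>0$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the output $x$ of* `Descend`$(\Sigma,\delta)$ *satisfies*

$$\|\nabla f_\Sigma(x)\|_{H^{-1}}\le1+\tau^{-1/2}.$$

*Proof.* Write $G:=\nabla\tilde f_\Sigma$. Applying (3) to the noise shows that $\|G-\nabla f_\Sigma\|_\Sigma\le1$, and that $G$ is Lipschitz with constant $\kappa+\sqrt2Q\le2Q$. By (10), $\tilde f_\Sigma(0)-\inf\tilde f_\Sigma\le\Delta+Q$.

The scalar factor in $\hat g_\Sigma(\tilde f,x)$ differs from $g(x)^T\Sigma^{1/2}\xi$ by at most $1+\kappa\|\xi\|^2/2$. Also, $\|g-G\|\le\sqrt Q+\kappa\sqrt n$. Hence $\mathbb E\|\hat g_\Sigma\|^2\le CQ^4(1+\|G\|^2)$. By the choice of $\alpha$, one step satisfies

$$\mathbb E\tilde f_\Sigma(x^+)\le\tilde f_\Sigma(x)-\frac\alpha2\|G(x)\|^2+\frac{\alpha\delta}4.$$

Summing over $K$ steps gives $\mathbb E\|G(x)\|^2\le\delta$ at the output. Thus $\|G(x)\|_{H^{-1}}\le\|G(x)\|\le1$ with probability at least $1-\delta$. Finally, $\|G-\nabla f_\Sigma\|_{H^{-1}}\le\tau^{-1/2}$. □

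**Theorem 1 (Identity Matrix).** *On every instance,* `IsoES` *uses a number of evaluations polynomial in $n,\kappa,\Delta/\omega$. With probability at least $3/4$, its output satisfies*

$$\|g(x)\|_{H^{-1}}\le3(n\kappa)^{1/4}\sqrt\omega.$$

*Proof.* Apply Lemma 1 with $\tau=(n\kappa)^{-1/2}$. By (2), $\|g-\nabla f_\Sigma\|_{H^{-1}}\le\sqrt{\operatorname{tr}(H\Sigma)}\le(n\kappa)^{1/4}$. □

### 3.2 Matrix Adaptation for Convex Objectives

The next lemma takes the place of any assumption on the spectrum of the adapted matrix.

**Lemma 2 (Safe Update).** *Let $\beta>0$ and $I\preceq P\preceq(2+\beta/3)H$. Suppose that*

$$0\preceq\hat G\preceq\beta MHM+3I,\qquad\operatorname{tr}\hat G>48n.$$

*Then $I\preceq P^+\preceq(2+\beta/3)H$ and $\det P^+\ge\frac74\det P$.*

*Proof.* The bound $P^+\succeq I$ is immediate. Since $I\preceq H$,

$$P^+\preceq\Big(1-\frac1{8n}\Big)P+\frac H{8n}+\frac{\beta H+3P}{48n}=\Big(1-\frac1{16n}\Big)P+\frac{2+\beta/3}{16n}H,$$

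which gives the upper bound. The matrix $A:=\hat G/\operatorname{tr}\hat G$ is positive semidefinite with trace one, so

$$\frac{\det P^+}{\det P}\ge\Big(1-\frac1{8n}\Big)^n\det(I+A)\ge\frac78\cdot2.\qquad\square$$

**Theorem 2 (Convex Objectives).** *On every instance with convex $f$,* `CurvES` *uses a number of evaluations polynomial in $n,\kappa,\Delta/\omega$. With probability at least $3/4$, its output satisfies*

$$\|g(x)\|_{H^{-1}}\le13\,n^{1/3}\sqrt\omega.$$

*Proof.* Put $A:=M\nabla^2f_{P^{-1}}(x)M$, so that $0\preceq A\preceq MHM$. By (3), the sample (7) satisfies $\|\mathbb EY-A\|_F\le\sqrt2$. By (10), $\mathbb E\|Y\|_F^2\le Cn^4\kappa^2$. Projection onto the positive semidefinite cone is nonexpansive, so Chebyshev's inequality gives $\|\hat G-A\|_F\le3$ with probability at least $1-\delta$.

While these estimates hold, Lemma 2 with $\beta=1$ gives $I\preceq P\preceq3H$. Lemma 1 then applies to $\Sigma=n^{-2/3}P^{-1}$ with $\tau=n^{-2/3}/3$. With probability at least $1-2\ell_{\max}\delta=3/4$, all estimates and all calls of `Descend` succeed. Since $\det P\le(3\kappa)^n$, the loop stops, and then $\operatorname{tr}A\le51n$.

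The function $h(t):=\mathbb Ef(x+tM\xi)$ is convex, and Gaussian integration by parts gives $h'(1)=\operatorname{tr}A$. Hence

$$f_\Sigma(x)-f(x)=h(n^{-1/3})-h(0)\le51n^{2/3}.$$

A convex $H$-smooth function satisfies [24, Theorem 2.1.5]

$$\tfrac12\|g(y)-g(x)\|_{H^{-1}}^2\le f(y)-f(x)-g(x)^T(y-x).$$

Averaging over $y\sim\mathcal N(x,\Sigma)$ yields $\|\nabla f_\Sigma(x)-g(x)\|_{H^{-1}}^2\le102n^{2/3}$. With Lemma 1, we obtain $\|g(x)\|_{H^{-1}}\le(1+\sqrt3+\sqrt{102})\,n^{1/3}$. □

### 3.3 Matrix Adaptation for Nonconvex Objectives

Without convexity, curvatures of opposite signs can cancel in (7). The sibling sample measures the variance of the offspring values instead. A large variance permits a safe update. A small variance, along the distribution generated by `Explore`, forces a small gradient.

By (5) and (10), $\|g\|_{H^{-1}}^2\le3B$ wherever $f\le B$. Moreover, $\psi'$ takes values in $[0,1]$ and is $(2/B)$-Lipschitz. Therefore

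$$|F|,|\tilde F|\le B,\qquad|\tilde F-F|\le1,\qquad\|\nabla F\|_{H^{-1}}^2\le3B,\qquad F\text{ is }7H\text{-smooth}.\tag{11}$$

#### 3.3.1 The Sibling Statistic

Put $\mathcal V(x,a):=\operatorname{Var}F(x+\sqrt aM\xi)$.

**Lemma 3.** *Let $P\succeq I$ and $0<a\le2$. The conditional mean $G(x,a):=\mathbb E[Y\mid x,a]$ of (8) satisfies*

$$0\preceq G(x,a)\preceq12B\,MHM+2I,\qquad\mathcal V(x,a)\le2\operatorname{tr}G(x,a)+8.$$

*Proof.* For a bounded Borel function $\phi$, define

$$\mathcal G(\phi):=\int_{s_0}^1\mathbb E\big[(\nabla\phi_s\nabla\phi_s^T)(\sqrt{1-s}\,\xi)\big]\,ds.$$

If $\mathsf B_t$ is a Brownian motion, Itô's isometry for the martingale $\phi_{1-t}(\mathsf B_t)$ gives

$$\operatorname{Var}\phi(\xi)=\int_0^1\mathbb E\|\nabla\phi_s(\sqrt{1-s}\,\xi)\|^2\,ds.\tag{12}$$

Take $\phi(z):=F(x+\sqrt aMz)$, and define $\tilde\phi$ from $\tilde F$ in the same way. Since $\mathbb E[\tilde\phi(z+\sqrt s\xi_1)\xi_1]=\sqrt s\,\nabla\tilde\phi_s(z)$, we have $G(x,a)=\mathcal G(\tilde\phi)$.

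By (12), $\operatorname{tr}\mathcal G(\tilde\phi-\phi)\le1$. By (11), $\nabla\phi_s\nabla\phi_s^T\preceq6B\,MHM$. The first claim follows from

$$\mathcal G(\tilde\phi)\preceq2\mathcal G(\phi)+2\mathcal G(\tilde\phi-\phi).$$

Similarly, $\operatorname{tr}\mathcal G(\phi)\le2\operatorname{tr}G(x,a)+2$. Since $\|\nabla\phi_s\|^2\le6B\kappa$, the interval $[0,s_0]$ contributes at most $6$ to (12). This proves the second claim. □

#### 3.3.2 The Search Distribution

We do not need (6) to mix. It suffices that its law approximately obeys the integration-by-parts rule of a Gibbs measure. Put

$$U:=F_{P^{-1}},\qquad\operatorname{div}_UX:=\operatorname{div}X-X^T\nabla U.$$

**Proposition 1.** *Let $I\preceq P\preceq5BH$. The law of* `Explore`$(P)$ *is within total variation distance $B^{-2}$ of a probability measure $\mu$ with*

$$\int U\,d\mu\le F_{2P^{-1}}(0)+7n\Lambda+2.\tag{13}$$

*Moreover, there is a measure $\nu$ with $\mu/3\le\nu\le3\mu$ such that*

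$$\Big|\int\operatorname{div}_UX\,d\nu\Big|\le12B^{-3/2}\sup\|X\|_H\tag{14}$$

*for every bounded $C^1$ vector field $X$ with bounded derivative.*

*Proof.* Let $\tilde U:=\tilde F_{P^{-1}}$ and $V(z):=\tilde U(Mz)$. The function $V$ has bounded derivatives of all orders. By (3), $|V|\le B$, $\|\nabla V\|\le B$, and $\nabla V$ is $2B$-Lipschitz. Consider the diffusion

$$dz_t=-\nabla V(z_t)\,dt+\sqrt2\,d\mathsf B_t,\qquad z_0\sim\mathcal N(0,I).$$

Let $\mu_t$ be the density of $Mz_t$, and set $\mu:=T^{-1}\int_0^T\mu_t\,dt$.

*Discretization.* Interpolate (6) in continuous time. We have $\mathbb E\|\bar g\|^2\le nB^2$, and $\bar g$ has variance at most $nB^2/\lambda$. At any time, the drift $-\bar g$ therefore differs from $-\nabla V$ at the current point by at most

$$\frac{2nB^2}\lambda+8B^2\Big(\frac{nB^2}{\lambda^2}+\frac{2n}\lambda\Big)\le\frac{26nB^2}\lambda$$

in mean square. By Girsanov's theorem, the relative entropy of the interpolated path law with respect to that of the diffusion is at most $T/4$ times this quantity. Pinsker's inequality and (5) give total variation distance at most $B^{-2}$.

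*Dissipation.* Write $w_t:=\nabla\log\mu_t+\nabla\tilde U$. The entropy dissipation identity for this diffusion is

$$\frac d{dt}\int(\tilde U+\log\mu_t)\,d\mu_t=-\int\|w_t\|_{P^{-1}}^2\,d\mu_t.$$

For $t\le T$ we have $\mathbb E\|z_t\|^2\le12nB^2T^2$. A Gaussian maximizes entropy for a given second moment, so the entropy increases by at most $\frac n2\log(12B^2T^2)\le7n\Lambda$. Hence

$$\int\tilde U\,d\mu_t+\int_0^t\!\!\int\|w_\tau\|_{P^{-1}}^2\,d\mu_\tau\,d\tau\le\tilde F_{2P^{-1}}(0)+7n\Lambda.$$

This gives (13). It also bounds the double integral by $3B$. Since $H^{-1}\preceq5BP^{-1}$,

$$\frac1T\int_0^T\!\!\int\|w_t\|_{H^{-1}}^2\,d\mu_t\,dt\le15B^{-3}.\tag{15}$$

*Removing the noise.* Define $\nu_t:=e^{\tilde U-U}\mu_t$ and $\nu:=e^{\tilde U-U}\mu$. As $|\tilde U-U|\le1$, we have $\mu/3\le\nu\le3\mu$. Furthermore, $\nabla\log\nu_t=w_t-\nabla U$, so integration by parts gives

$$\int\operatorname{div}_UX\,d\nu_t=-\int X^Tw_t\,d\nu_t.$$

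Averaging over $t$ and using (15) proves (14). □

The following lemma is a reverse Poincaré inequality: for smooth functions, small values imply small gradients.

**Lemma 4.** *In the setting of Proposition 1, $\int\|\nabla U\|_{H^{-1}}^2\,d\nu\le Cn$. If $r$ is $14H$-smooth, $|r|\le2B$ and $\|\nabla r\|_{H^{-1}}^2\le12B$, then*

$$\int\|\nabla r\|_{H^{-1}}^2\,d\nu\le Cn+7\int r^2\,d\nu.$$

*Proof.* Change coordinates so that $H=I$. By (11), $\|\nabla U\|^2\le3B$ and $-7I\preceq\nabla^2U\preceq7I$. Taking $X=\nabla U$ in (14) gives the first claim.

For the second, mollification lets us assume that $r$ has bounded derivatives of all orders. Put $\mathcal Lr:=\operatorname{div}_U\nabla r$, so that $|\mathcal Lr|\le14n+6B\le20B$. Direct differentiation gives

$$\operatorname{div}_U(r\nabla r)=\|\nabla r\|^2+r\mathcal Lr,$$

$$\operatorname{div}_U\big((\mathcal Lr)\nabla r-\nabla^2r\,\nabla r\big)=(\mathcal Lr)^2-\|\nabla^2r\|_F^2-\nabla r^T\nabla^2U\,\nabla r.$$

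The second formula is Bochner's identity. Both vector fields have norm at most $CB^{3/2}$, and $\|\nabla^2r\|_F^2\le196n$. With $A:=\int\|\nabla r\|^2d\nu$, inequality (14) yields

$$A\le\int|r\mathcal Lr|\,d\nu+C,\qquad\int(\mathcal Lr)^2\,d\nu\le Cn+7A.$$

Using $|r\mathcal Lr|\le\frac1{14}(\mathcal Lr)^2+\frac72r^2$, we obtain $A\le A/2+Cn+\frac72\int r^2d\nu$. □

#### 3.3.3 Accuracy of `SibES`

**Theorem 3 (Nonconvex Objectives).** *On every instance,* `SibES` *uses $\mathcal O(B^{38})$ evaluations, where $B=\mathcal O(\Delta/\omega+n\log(2n\kappa))$. With probability at least $3/4$, its output satisfies*

$$\|g(y)\|_{H^{-1}}\le C\sqrt{n\omega},$$

*where $C$ is an absolute constant.*

*Proof.* One call of `Explore` uses at most $2T\lambda^2=2B^{29}$ evaluations. There are at most $B^9+1$ calls, which gives the budget.

*Termination.* By (5), $\mathbb E\|Y\|_F^2\le\Lambda^2B^4n^2\le B^6$. Given the past, each iteration therefore has $\|\hat G-\mathbb EY\|_F\le1$ except with probability $B^{-2}$. Assume that this holds at all iterations, which fails with probability at most $1/B$.

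Lemmas 3 and 2, with $\beta=12B$, give $I\preceq P\preceq5BH$ throughout. The number of updates is at most $n\log(5B\kappa)/\log(7/4)<B$, so the loop stops.

Fix the final $P$, and let $\mu,\nu$ be given by Proposition 1. We have $\operatorname{tr}\mathbb EY\le49n$. Each of the two choices of $(x,a)$ has probability $1/2$. Lemma 3 and $\mathcal V\le B^2$ then imply

$$\int\mathcal V(x,1)\,d\mu(x)\le205n,\qquad\mathbb E\,\mathcal V(0,2s')\le204n.\tag{16}$$

At a cost of $B^{-2}$ in probability, we may take the output to be $y=x+M\xi$ with $x\sim\mu$.

*The capped gradient is small.* For fixed $\xi$, put $r_\xi(x):=F(x+M\xi)-U(x)$. By (11), this function satisfies the hypotheses of Lemma 4. Also,

$$\mathbb E_\xi r_\xi(x)^2=\mathcal V(x,1),\qquad\nabla F(y)=\nabla U(x)+\nabla r_\xi(x).$$

Averaging Lemma 4 over $\xi$ and using (16) gives $\mathbb E\|\nabla F(y)\|_{H^{-1}}^2\le Cn$. By Markov's inequality, after enlarging $C$, we have $\|\nabla F(y)\|_{H^{-1}}^2\le Cn$ except with probability $1/12$.

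*The cap is inactive.* Put $h(a):=F_{aP^{-1}}(0)$. Differentiating the Gaussian density gives

$$ah'(a)=\tfrac12\mathbb E\big[F(\sqrt aM\xi)(\|\xi\|^2-n)\big]\le\sqrt{n\mathcal V(0,a)/2}.$$

Integrating against $da/a$ and using (16), we find $h(2)-h(2s_0)\le11n\Lambda$. By (11), $h(2s_0)\le1+7s_0n\kappa\le8$. Hence (13) yields $\mathbb EF(y)\le18n\Lambda+10$.

Since $F\ge-\Delta-1$, Markov's inequality and (5) show that $F(y)<B/2$ except with probability $1/12$. On this event, $\nabla F(y)=g(y)$. The total failure probability is at most $1/B+B^{-2}+1/6\le1/4$. □

## 4 Lower Bounds

In this section an algorithm is any randomized adaptive procedure that makes at most $N$ evaluations, with unlimited computation. Its *trial points* are its evaluation points and its output. We assume that $\bar n$ exceeds a sufficiently large absolute constant.

Each construction has $x^0=0$ and a convenient noise level $\omega_0$. Multiplying the function by $\omega/\omega_0$ and dilating its argument gives any prescribed $\omega$ and $L$. This preserves the condition number of $H$ and the ratios of $\Delta$ and $\|g\|_{H^{-1}}^2$ to the noise level.

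We use the following standard argument; compare [6] and [9, Lemma II.4].

**Lemma 5.** *Let $\sigma$ be uniform on a finite set, let $f_0,f_\sigma$ be Borel functions, and let $\mathcal T_\sigma$ be Borel sets. Suppose that $|f_\sigma-f_0|\le\omega_0$ on $\mathcal T_\sigma$, and that*

$$\mathbb P(x\notin\mathcal T_\sigma)\le\frac1{4(N+1)}\qquad\text{for every }x.$$

*Let $\tilde f_\sigma$ equal $f_0$ on $\mathcal T_\sigma$ and $f_\sigma$ elsewhere. For every algorithm there is a $\sigma$ such that, on the oracle $\tilde f_\sigma$, all trial points lie in $\mathcal T_\sigma$ with probability at least $3/4$.*

*Proof.* Run the algorithm on $f_0$. Its trial points are independent of $\sigma$, so they all lie in $\mathcal T_\sigma$ with probability at least $3/4$. On that event, the run on $\tilde f_\sigma$ with the same random choices is identical. Average over $\sigma$. □

### 4.1 Nonconvex Objectives

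**Theorem 4.** *Let $\bar n\ge C$ and $\Delta\ge2n\omega$, and put $m:=1+\lfloor\log_4\min\{\kappa,\bar n\}\rfloor$. For every algorithm there is an instance on which, with probability at least $3/4$, every trial point satisfies*

$$\|g\|_{H^{-1}}\ge c\,m^{-5/2}\,(\bar n\min\{\kappa,\bar n\})^{1/4}\sqrt\omega.$$

A small slope along a hidden direction is normally exposed by sampling far away. To prevent this, we add $m$ blocks of auxiliary variables that record the current position as phases at doubling frequencies. If some block is not aligned with the position, the gradient in the first such block is large. If all are aligned, a term with a slope along the hidden direction is active. Its value telescopes and stays below the noise.

*Proof.* **Step 1: Construction.** Put $J:=m-1$ and $d:=\lfloor n/(2m+1)\rfloor\ge n/(6m)$. The variables are $x\in\mathbb R^d$ and $u=(u^0,\dots,u^J)$, with $u^j=(p^j,q^j)\in\mathbb R^{2d}$. The function does not depend on any remaining coordinates.

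Let $\sigma$ be uniform on $\{-1,1\}^d$, and let $v$ be the unit vector whose $x$-part is $\sigma/\sqrt d$. With $k_j:=2^{j-J}$, define

$$\zeta_{ji}:=(\tanh p_i^j+\mathrm i\tanh q_i^j)\,e^{-\mathrm ik_jx_i},$$

$$a_j:=\frac1d\sum_{i=1}^d\operatorname{Re}\zeta_{ji},\qquad b_j:=\frac1d\sum_{i=1}^d\sigma_i\operatorname{Im}\zeta_{ji},\qquad Z_j:=a_j+\mathrm ib_j.$$

Thus $Z_j$ averages $\zeta_{ji}$ where $\sigma_i=1$ and $\overline{\zeta_{ji}}$ where $\sigma_i=-1$. It follows that $|Z_j|\le\sqrt2$ and

$$Z_j(x+s\sigma,u)=e^{-\mathrm ik_js}Z_j(x,u).\tag{17}$$

Fix a smooth $\eta\ge0$ with $t\eta(t)\le1$ for $t\ge0$ and $\eta(t)=1/t$ for $t\ge40^{-2}$. Set

$$W_0:=Z_0,\qquad W_j:=Z_j\,\overline{Z_{j-1}}^{\,2}\,\eta(|Z_{j-1}|^2)\quad(j\ge1),\qquad c_j:=\operatorname{Re}W_j.$$

Then $|W_j|\le|Z_j|$. By (17) and $k_j=2k_{j-1}$, the quantities $W_1,\dots,W_J$ are constant along $v$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/20]$ and $1$ on $[1/10,\infty)$. Put $\Pi_j:=\prod_{0\le i<j}\chi(c_i)$ and

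$$\Phi_1:=-\sum_{j=0}^J\Pi_j\,(c_j+2),\qquad\Phi_2:=\Pi_{J+1}\sum_{j=0}^J2^{-j}\arg W_j.$$

Here $\arg$ is the principal argument, and $\Phi_2:=0$ where $\Pi_{J+1}=0$. Both functions are smooth. With $\epsilon:=10^{-3}$ and $\Phi:=\Phi_1+\epsilon\Phi_2$, define

$$f_\sigma:=\tfrac12\|u\|^2+d\,\Phi(Z),\qquad f_0:=\tfrac12\|u\|^2+d\,\Phi_1(a).$$

In $f_0$, each $Z_j$ is replaced by its real part $a_j$, so $f_0$ does not depend on $\sigma$. Also, $f_\sigma(0)-\inf f_\sigma\le4dm\le2n$.

**Step 2: Smoothness.** As a function of $W$, $\Phi$ is a sum of $2m$ products. In each product the factors depend on different $W_j$, and all but one lie in $[0,1]$. Its first and second partial derivatives are therefore at most $Cm$ in absolute value on $\{|W_j|\le\sqrt2\}$. The same bound holds in the variables $Z$, since $Z_j$ affects only $W_j$ and $W_{j+1}$.

For a direction $h$, put

$$E_j(h):=(k_j^2\|h_x\|^2+\|h_{u^j}\|^2)/d,\qquad E_{-1}:=0.$$

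Each $\zeta_{ji}$ has bounded derivatives in $(k_jx_i,p_i^j,q_i^j)$. Hence $|\partial_hZ_j|^2+|\partial_h^2Z_j|\le CE_j(h)$, and

$$|\partial_hW_j|^2+|\partial_h^2W_j|\le C\big(E_j(h)+E_{j-1}(h)\big).$$

For $j\ge1$, invariance along $v$ lets us replace $h$ by $h^\perp:=h-(v^Th)v$ on the right. For $j=0$ we use $k_0^2=4^{-J}$. Since $\sum_jk_j^2\le4/3$,

$$\sum_{j=0}^J\big(|\partial_hW_j|^2+|\partial_h^2W_j|\big)\le\frac Cd\big(\|h^\perp\|^2+4^{-J}(v^Th)^2\big).$$

By the chain rule and Cauchy–Schwarz, $|\partial_h^2\Phi|$ is at most $Cm^2$ times the left side. Thus $|\partial_h^2f_\sigma|\le h^TH_\sigma h$, where

$$H_\sigma:=C_1m^2\big(I-(1-4^{-J})vv^T\big)$$

and $C_1$ is absolute. So $f_\sigma$ is $H_\sigma$-smooth, and $H_\sigma$ has condition number $4^J\le\kappa$.

**Step 3: The noise hides $\sigma$.** Put $\theta^2:=4n/(d\bar n)\le24m/\bar n$ and

$$\mathcal T_\sigma:=\{\max_j|b_j|\le\theta\}.$$

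By Hoeffding's inequality, a fixed point lies outside $\mathcal T_\sigma$ with probability at most $2me^{-d\theta^2/4}\le1/(4(N+1))$. Since $m\le1+\log_4\bar n$, the quantity $m^2\theta$ is as small as we wish when $\bar n$ is large.

Conjugating all the $Z_j$ leaves $c_j$ unchanged. Thus $c_j$ is even in $b$, and it involves at most two coordinates of $b$. On $\mathcal T_\sigma$ this gives

$$|c_j(Z)-c_j(a)|\le C\theta^2,\qquad|\Phi_1(Z)-\Phi_1(a)|\le Cm^2\theta^2.\tag{18}$$

Now let $\max_j|b_j|\le\theta$ and $\Pi_{J+1}>0$. Then $|Z_j|\ge c_j>1/20$ for all $j$, so $\varphi_j:=\arg Z_j$ is within $40|b_j|$ of $0$ or $\pm\pi$. Put $\varphi_{-1}:=0$. Since $c_j>0$, we have $\cos(\varphi_j-2\varphi_{j-1})>0$. Induction on $j$ gives $|\varphi_j|\le40|b_j|$, and hence $\arg W_j=\varphi_j-2\varphi_{j-1}$. The sum in $\Phi_2$ therefore telescopes to $2^{-J}\varphi_J$. Consequently,

$$|\Phi_2(Z)|\le40\cdot2^{-J}|b_J|\qquad\text{whenever }\max_j|b_j|\le\theta.\tag{19}$$

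Lemma 5 now applies with

$$\omega_0:=Cd\,(m^2\theta^2+2^{-J}\theta).$$

Since $\omega_0\ge1$, the initial gap is at most $2n\omega_0$.

**Step 4: Every point of $\mathcal T_\sigma$ has a large gradient.** We prove that

$$\|\nabla f_\sigma\|_{H_\sigma^{-1}}^2\ge cd/m^2\qquad\text{on }\mathcal T_\sigma.\tag{20}$$

*Case 1: $a_j\ge1/8$ for all $j$.* Then $c_j(a)=a_j$, so (18) gives $c_j(Z)>1/10$. All the $\Pi_j$ equal one near the point. Along $x+s\sigma$, only $W_0$ changes, and (17) gives

$$\frac d{ds}c_0=k_0b_0,\qquad\frac d{ds}\arg W_0=-k_0,\qquad\frac d{ds}f_\sigma=-d\,k_0(b_0+\epsilon).$$

This direction has squared $H_\sigma$-norm $C_1m^2k_0^2d$. As $|b_0|\le\epsilon/2$, inequality (20) follows.

*Case 2: $j$ is the first index with $a_j<1/8$.* We first differentiate $\Phi$ at the real point $Z=a$. There $\Pi_j=1$ and $c_j=a_j$, and the terms of $\Phi_1$ with index below $j$ do not involve $a_j$.

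The terms with index above $j$ sum to $-\chi(a_j)R$ with $R\ge0$. The factor $R$ involves $a_j$ only through $c_{j+1}=a_{j+1}a_j^2\eta(a_j^2)$, which is constant in $a_j$ for $a_j>1/40$. Since $\chi$ vanishes below $1/20$,

$$K:=-\partial_{a_j}\Phi_1(a)=1+\chi'(a_j)R\ge1.$$

Evenness gives $\partial_{b_j}\Phi_1(a)=0$. By (19), $\partial_{a_j}\Phi_2(a)=0$ and $|\partial_{b_j}\Phi_2(a)|\le40$.

By Step 2, moving from $a$ to $Z$ changes each first partial derivative of $\Phi$ by at most $Cm^2\theta$. The gradients of $a_j$ and $b_j$ in $u^j$ have norm at most $d^{-1/2}$. Therefore

$$\|\nabla_{u^j}f_\sigma-r\|\le(40\epsilon+Cm^2\theta)\sqrt d\le\frac{\sqrt d}{10},\qquad r:=u^j-Kd\,\nabla_{u^j}a_j.\tag{21}$$

Each coordinate of $r$ has the form $\rho=t-K\gamma(1-\tanh^2t)$, where $(t,\gamma)$ is $(p_i^j,\cos k_jx_i)$ or $(q_i^j,\sin k_jx_i)$. We claim that

$$\gamma\tanh t\ge\gamma^2/5-2\rho^2.\tag{22}$$

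By symmetry, assume $0\le\gamma\le1$.

- If $t\ge\gamma/4$, then $\tanh t\ge\gamma/5$.
- If $0\le t<\gamma/4$, then $|\rho|\ge\frac{15}{16}\gamma-\frac14\gamma\ge\gamma/2$, so the right side of (22) is nonpositive.
- If $t<0$, then $|\rho|\ge|t|$ and $|\rho|\ge|t|+\gamma(1-|t|)\ge\gamma$. Hence $\gamma\tanh t\ge-\rho^2\ge\gamma^2-2\rho^2$.

Summing (22) over the $2d$ coordinates gives $d\,a_j\ge d/5-2\|r\|^2$. Since $a_j<1/8$, we get $\|r\|^2\ge3d/80$. By (21), $\|\nabla f_\sigma\|\ge0.09\sqrt d$. As $H_\sigma\preceq C_1m^2I$, this proves (20).

**Step 5: Conclusion.** We have $2^{-J}\le2/\sqrt{\min\{\kappa,\bar n\}}$. On $\mathcal T_\sigma$, therefore,

$$\frac{\|\nabla f_\sigma\|_{H_\sigma^{-1}}^2}{\omega_0}\ge\frac c{m^4\theta^2+m^22^{-J}\theta}\ge c\,m^{-5}\sqrt{\bar n\min\{\kappa,\bar n\}}.$$

Lemma 5 and rescaling complete the proof. □

**Remark 1.** Adding a sufficiently small multiple of $\sqrt{1+\|\cdot\|^2}$ to both $f_\sigma$ and $f_0$ changes only the constants. Theorem 4 thus also holds under the compact level set assumption of [1].

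### 4.2 Convex Objectives

In the remaining two constructions, $\sigma$ is uniform on $\{-1,1\}^n$, and

$$v:=\frac\sigma{\sqrt n},\qquad\theta^2:=\frac2{\bar n},\qquad\mathcal T_\sigma:=\{x:|v^Tx|\le\theta\|x\|\},\qquad\varrho(t):=\max\{1-t,0\}^3.$$

Hoeffding's inequality gives the probability hypothesis of Lemma 5.

**Theorem 5.** *Let $\bar n\ge C$ and $\Delta\ge2n\omega$. For every algorithm there is an instance with convex $f$ on which, with probability at least $3/4$, every trial point satisfies*

$$\|g\|_{H^{-1}}\ge c\,(\bar n\min\{\kappa,\bar n^{1/3}\})^{1/4}\sqrt\omega.$$

*Proof.* Put $k:=\min\{\kappa,\bar n^{1/3}\}$, $A:=I-(1-1/k)vv^T$ and $y:=A^{1/2}x$. Define

$$h_A(x):=\max_{\|p\|\le1}\big(p^Tx-\tfrac12\|p\|_{A^{-1}}^2\big),$$

$$f_\sigma(x):=h_A(x)+\tfrac1{50}(v^Ty)\,\varrho(\|y\|^2),\qquad f_0:=h_I.$$

The function $h_A$ is nonnegative, convex and $A$-smooth, and it equals $\|y\|^2/2$ for $\|y\|\le1$. The second term of $f_\sigma$ is supported in $\|y\|\le1$, and its Hessian in $y$ has operator norm at most $42/50$. Hence $f_\sigma$ is convex and $2A$-smooth, and its initial gap is at most $1/50$.

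Let $x\in\mathcal T_\sigma$. The maximizer defining $h_I(x)$ is parallel to $x$, so it satisfies $|v^Tp|\le\theta$. This gives $0\le h_I(x)-h_A(x)\le k\theta^2/2$. Also $\|x\|\le2\|y\|$, so $|v^Ty|\le2\theta/\sqrt k$ when $\|y\|\le1$. Since $k^3\le\bar n$,

$$|f_\sigma(x)-f_0(x)|\le\omega_0:=2/\sqrt{k\bar n}.$$

In particular, the initial gap is at most $n\omega_0$.

The norm $\|\nabla f_\sigma(x)\|_{A^{-1}}$ equals the Euclidean norm of the gradient in $y$. We bound it from below on $\mathcal T_\sigma$.

- If $\|y\|\le1/10$, its component along $v$ is at least $\varrho(1/100)/50-4\theta\ge1/100$.
- If $1/10\le\|y\|\le1$, the norm is at least $\|y\|-(1+12\theta)/50\ge1/20$.
- If $\|y\|\ge1$, convexity gives $\nabla f_\sigma(x)^Tx\ge h_A(x)\ge\|y\|/2$, so the norm is at least $1/2$.

With $H=2A$, we obtain $\|\nabla f_\sigma\|_{H^{-1}}^2/\omega_0\ge c\sqrt{k\bar n}$ on $\mathcal T_\sigma$. Apply Lemma 5. □

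### 4.3 Descent Methods

The output of `SibES` may lie above the initial level. This cannot be avoided.

**Theorem 6.** *Let $\kappa\ge\bar n\ge C$ and $\Delta\ge\sqrt{n\kappa}\,\omega$. For every algorithm there is an instance on which, with probability at least $3/4$, every trial point $x$ with $f(x)\le f(x^0)+\bar n\omega/54$ satisfies*

$$\|g(x)\|_{H^{-1}}\ge c\,(\bar n\kappa)^{1/4}\sqrt\omega.$$

*Proof.* Write $x=w+tv$ with $w\perp v$. With $\alpha:=\sqrt{\bar n/\kappa}\le1$, set

$$f_\sigma(x):=-\varrho(\|w\|^2)\big(\alpha+\sin(t/\sqrt\kappa)\big),\qquad f_0(x):=-\alpha\varrho(\|x\|^2).$$

The Hessian of $f_\sigma$ in the variables $(w,t/\sqrt\kappa)$ is bounded by an absolute constant. So $f_\sigma$ is $H$-smooth for $H:=C(I-(1-1/\kappa)vv^T)$. Its initial gap is $1$.

Let $x\in\mathcal T_\sigma$. If $\|x\|\ge2$, both functions vanish. Otherwise $|t|\le2\theta$, and

$$|f_\sigma(x)-f_0(x)|\le12\alpha\theta^2+2\theta/\sqrt\kappa\le\omega_0:=27/\sqrt{\kappa\bar n}.$$

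Suppose also that $f_\sigma(x)\le f_\sigma(0)+\bar n\omega_0/54=-\alpha/2$. Then $\|x\|<2$, so $|\sin(t/\sqrt\kappa)|\le\alpha$ and $\varrho(\|w\|^2)\ge1/4$. Therefore $|\partial_tf_\sigma(x)|\ge1/(8\sqrt\kappa)$, which gives $\|\nabla f_\sigma(x)\|_{H^{-1}}\ge c$. Apply Lemma 5. □

### 4.4 The Optimal Noise Floor

Let $\varepsilon^\star(N)$ be the infimum of all $\varepsilon$ for which some algorithm with $N$ evaluations returns a point with $\|g\|_{H^{-1}}\le\varepsilon$, with probability at least $3/4$, on every instance. Define $\varepsilon^\star_{\rm cvx}(N)$ in the same way for convex instances.

**Corollary 1.** *There are absolute constants $c,C,p>0$ such that the following hold whenever $\bar n\ge C$ and $\Delta\ge2n\omega$.*

*(i) If $N\ge(n\log(2\kappa)\,\Delta/\omega)^p$, then*

$$\frac c{(\log N)^3}\le\frac{\varepsilon^\star(N)}{(n\min\{\kappa,n\})^{1/4}\sqrt\omega}\le C.$$

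*(ii) If $N\ge(n\kappa\Delta/\omega)^p$, then*

$$\frac c{(\log N)^{1/3}}\le\frac{\varepsilon^\star_{\rm cvx}(N)}{(n\min\{\kappa,n^{1/3}\})^{1/4}\sqrt\omega}\le C.$$

*Proof.* For the upper bound in (i), use Theorem 1 if $\kappa\le n$ and Theorem 3 otherwise. For (ii), use Theorem 1 if $\kappa\le n^{1/3}$ and Theorem 2 otherwise. The lower bounds follow from Theorems 4 and 5, since $n/\bar n\le C\log N$ and $m\le C\log N$. □

## 5 Conclusion

Under fixed bounded noise and polynomial budgets, an unknown metric raises the noise floor by a polynomial factor. Up to logarithms, the factor is $\min\{\kappa,n\}^{1/4}$ for nonconvex objectives and $\min\{\kappa,n^{1/3}\}^{1/4}$ for convex ones.

This settles the worst-case accuracy question raised by the choice of the identity matrix in [1]. On nonconvex problems with $\kappa\le n$, that choice need cost only logarithmic factors. For larger $\kappa$, matrix adaptation holds the floor at order $\sqrt{n\omega}$ with a budget polylogarithmic in $\kappa$, and any method with this guarantee must be willing to leave the initial level set.

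Our algorithms establish what accuracy is attainable and are not intended as practical solvers. Open questions include the least budget needed to reach these floors, and whether the upper bounds of Theorems 2 and 3 survive with rankings alone or with noise chosen during the run.
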